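# How far can contrarian statistics go? Sharp FDR limits under exchangeable misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrarian randomization test (CONTRA) aims to limit the false discovery rate (FDR) under a misspecified covariate sampler while keeping asymptotic power 1. We determine how far this goal can be reached in one model of misspecification. The response is binary, and the covariates are independent given untested adjustment variables. For each covariate, the true conditional distribution and $K$ samplers are independent draws from an unknown prior. Error rates average over this draw, and power 1 is required even when the samplers are slightly wrong.

With $s$ important covariates and unrestricted dimension, the smallest worst-case limiting FDR of any power-1 procedure is exactly $\mathbb E[V/(V+s)]$, where $\mathbb P(V\ge v)=(K+1)^{-v}$. A pooled contrarian procedure attains this value with a single model fit. For one covariate and one sampler, CONTRA at its strictest threshold is already optimal, with worst-case error $1/2$. However, any power-1 procedure that decides on each covariate using only that covariate's samplers has a worst-case limiting FDR that tends to 1 with the dimension.

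## 1 INTRODUCTION

Controlled variable selection seeks the covariates that matter for a response, subject to a bound on the FDR (Candès et al., 2018). For covariates $x_1,\dots,x_d$, a response $y$ and adjustment variables $z$, it tests

$$\mathcal H_0: x_j\perp y\mid x_{-j},z \qquad\text{vs}\qquad \mathcal H_1: x_j\not\perp y\mid x_{-j},z. \tag{1}$$

The holdout randomization test (HRT) of Tansey et al. (2018) fits a model $\hat q_{\rm model}$ on a training set. It compares the model's test loss $\ell$ with the losses $\ell_1,\dots,\ell_M$ obtained after redrawing $x_j$ from a sampler:

$$p_j=\frac{1}{M+1}\Big(1+\sum_{m=1}^M \mathbb 1\{\ell\ge \ell_m\}\Big). \tag{2}$$

A wrong sampler produces inputs unlike the training data, so the real data can win this comparison even when $x_j$ is null. Tansey et al. address this with many bootstrapped samplers. Sudarshan et al. (2021) instead keep one sampler and change the statistic. Their method, CONTRA, fits a second model $\hat q_{\rm null}$ on redrawn data and uses the log loss of $\frac12(\hat q_{\rm model}+\hat q_{\rm null})$.

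Sudarshan et al. ask for asymptotic power 1, protection against misspecification, and low computational cost. They prove validity and power for exact samplers, and support the protection with informal arguments and experiments. We ask how much protection any statistic can give for a given number of samplers.

Our starting point is a symmetry of CONTRA: its equal mixture does not distinguish the real training set from the redrawn one. This suggests a model in which the truth and the samplers are exchangeable. In that model the question has an exact answer.

**Related Work.** Berrett et al. (2020) and Barber et al. (2020) bound error inflation by a divergence between sampler and truth. Their lower bounds exhibit a statistic or procedure that fails, whereas ours apply to every procedure with power 1. Doubly robust and transfer methods (Li and Liu, 2023; Niu et al., 2024; Zhang et al., 2026) obtain validity from assumptions on estimation accuracy. We assume no accuracy of the samplers and no learning rates.

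Shah and Peters (2020) show that uniformly valid conditional independence tests have trivial power; see also Neykov et al. (2021). The closest result to ours is by Sutherland (2026, Corollary 3.2), following Boeken et al. (2026): every consistent test has a fixed null at which its limsup error is 1. From this literature we borrow the hiding of dependence in fast oscillations and the use of Baire category.

A single bad null does not determine the error in our model, where valid consistent tests exist once $K$ is large enough. Our new step is a ranked family of conditional distributions in which every member defeats all later members, simultaneously across covariates and at common sample sizes.

Our upper bound uses the knockoff stopping rules of Barber and Candès (2015), Janson and Su (2016), and Gimenez and Zou (2019). The last paper notes that its filter needs $\lceil 1/(K\tau)\rceil$ discoveries at FDR level $\tau$. We show that essentially this threshold binds every procedure in our model. The counting argument in prop. 1 is similar to those used in hierarchical conformal prediction (Lee et al., 2023).

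**Our contribution.** In the model of section 2, we prove the following.

1. CONTRA has a finite-sample guarantee under misspecification that the HRT lacks.
2. Every power-1 procedure obeys an FDR lower bound, even when all samplers are arbitrarily close to the truth.
3. Coordinatewise procedures obey a much larger bound. It applies to CONTRA followed by Benjamini–Hochberg, given a consistent learner and enough resamples.
4. A procedure with one model fit, in place of CONTRA's $d+1$ response models, attains the general bound.

## 2 BACKGROUND

**Exchangeable samplers.** Let $y\in\{-1,1\}$, and let $x$ and $z$ be Euclidean. A *mechanism* is a conditional distribution of one covariate given $z$. A *model* consists of a law for $z$, a set $S\subseteq[d]$, a response law $q(y\mid x_S,z)$, and priors $\Pi_1,\dots,\Pi_d$ on mechanisms. For $K\ge1$, data arise as follows.

1. Independently for each $j$, draw $q_{j,0},\dots,q_{j,K}$ iid from $\Pi_j$. This happens once.
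2. Draw $n$ iid rows. In each row, draw $z$, then $x_j\sim q_{j,0}(\cdot\mid z)$ independently over $j$, then $y\sim q(y\mid x_S,z)$.

We require every $j\in S$ to be almost surely non-null in the sense of (1). The analyst sees the rows and the *samplers* $q_{j,1},\dots,q_{j,K}$, but does not know the priors.

Point-mass priors give exact samplers. Other priors describe reference panels from $K$ populations comparable to the study population, in the spirit of Balding and Nichols (1995).

A *procedure* is a sequence of measurable, possibly randomized, maps from the data and samplers to a set $\hat S\subseteq[d]$. It may use full knowledge of the samplers and unlimited computation. We write

$$\mathrm{FDR}_n=\mathbb E\,\frac{|\hat S\setminus S|}{|\hat S|},$$

averaging over both steps above, with $0/0=0$ throughout. The *limiting FDR* is $\limsup_n \mathrm{FDR}_n$.

A procedure is *coordinatewise* if its probability of selecting $j$ depends only on the data and on $q_{j,1},\dots,q_{j,K}$. Comparing HRT or CONTRA p-values with a fixed threshold is coordinatewise.

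**Power 1.** Our lower bounds need power only on a small family of laws. Let $z$ be uniform on $[0,1]$ and $x\in\{-1,1\}^d$, and identify each mechanism with its mean function. Fix $0<\delta\le 1/(6d)$, and let $B_\delta=\{f\in C[0,1]:\|f\|_\infty<\delta\}$. For $\eta,q_1,\dots,q_d\in B_\delta$ and $c\in[0,\delta)^d$, define the law $P(\eta,q,c)$ by

$$p(x,y\mid z)=2^{-d-1}\Big[(1+y\eta)\prod_i(1+x_iq_i)+y\sum_i c_ix_i\prod_{l\ne i}(1+x_lq_l)\Big], \tag{3}$$

with all functions evaluated at $z$. Given $z$, the $x_i$ are independent with means $q_i(z)$, and

$$\mathbb E[y\mid x,z]=\eta(z)+\sum_i \frac{c_ix_i}{1+x_iq_i(z)}\in\big[-\tfrac12,\tfrac12\big].$$

Covariate $j$ is non-null exactly when $c_j>0$.

A procedure has *power 1 from $s$ signals* if the following holds for some such $\delta$. For every fixed law (3) with at least $s$ non-null covariates, and all fixed samplers in $B_\delta$, each non-null covariate is selected with probability tending to 1. *Power 1* alone means $s=1$.

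No rate or uniformity is required, and the property persists when $\delta$ is decreased. We do require power under slightly wrong samplers, since otherwise a procedure could abstain whenever it detected misspecification.

## 3 LIMITS OF CONTRARIAN STATISTICS

Let $V$ be the geometric variable with $\mathbb P(V\ge v)=(K+1)^{-v}$ for $v=0,1,\dots$, and define

$$\rho(K,s)=\mathbb E\frac{V}{V+s}.$$

For example, $\rho(K,0)=1/(K+1)$ and $\rho(1,1)=1-\log 2$. Appendix A.3 shows that

$$\frac1{K(s+1)+2}\le\rho(K,s)\le\frac1{K(s+1)}. \tag{4}$$

### 3.1 CONTRA has a guarantee under misspecification

CONTRA extends naturally to $K$ samplers. Split the rows into training and test halves. With the same learner, fit one model to the real training set and one to a redrawn set from each sampler. Use the log loss of the equal mixture of these $K+1$ models. Draw $M$ test copies from each sampler, and compute (2) over all $KM$ copies. For $K=1$ this is the original method.

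**Proposition 1.**

*(a) In every model, for any learner, sample size, null covariate $j$ and integer $r\ge0$,*

$$\mathbb P\Big(p_j\le\frac{r+1}{KM+1}\Big)\le\frac{M+r}{M(K+1)}.$$

*(b) Suppose that, under the laws (3) and samplers in $B_\delta$, each fitted model's average KL error on its own training distribution tends to 0 in probability. Then selecting $j$ when $p_j=1/(KM+1)$ has power 1.*

For $K=1$, part (a) gives $\mathbb P(p_j\le\alpha)\le(1+\alpha)/2$, and the bound is $1/2$ at the smallest attainable p-value. The HRT's error can be arbitrarily close to 1 (section 4). A histogram with predictions clipped to $[1/4,3/4]$ satisfies the condition in (b).

The proof, in appendix A.1, places the real loss in a symmetric array and counts the entries that could lead to rejection.

### 3.2 Power 1 forces false discoveries

Fix $0\le s<d$. Let the first $d_0=d-s$ covariates be null, and let $R\ge d_0(K+1)$. Given $\eta,g_1,\dots,g_R\in B_\delta$, set

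$$\mathbb E[y\mid x,z]=\eta(z)+\frac\delta2\sum_{j>d_0}x_j,\qquad q_{j,k}=0\ \text{ for } j>d_0. \tag{5}$$

An *assignment* is an injection $\iota:[d_0]\times\{0,\dots,K\}\to[R]$. It sets the remaining mechanisms to $q_{j,k}=g_{\iota(j,k)}$.

A null covariate $j$ *leads* if $\iota(j,0)<\iota(i,k)$ for all $i\le d_0$ and $k\ge1$. For a coordinatewise procedure, we require this only for $i=j$.

**Proposition 2.** *For every procedure with power 1 from $s+1$ signals, there exist $\eta,g_1,\dots,g_R\in B_\delta$ and sample sizes $n_1<n_2<\cdots$ with the following property. Under every assignment, every leading null covariate is selected with probability tending to 1 along these sample sizes.*

This statement involves no prior. To prove it, we add a random oscillation of amplitude $a_t$ to both $g_t$ and $\eta$, with $a_1\gg a_2\gg\cdots\gg a_R$. When $g_t$ is the truth, its oscillation mimics a real effect of size $a_t^2$. Oscillations of larger index are too small to disturb the procedure's power against that effect. Baire's theorem supplies the local uniformity that this requires. Appendix A.2 has the details.

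The many scales are what give the sharp constant. If a single oscillation is carried by a fraction $p$ of mechanisms, the truth alone carries it with probability $p(1-p)^K$. For $K=1$ this is at most $1/4$, while the correct constant is $1/2$.

**Proposition 3.** *Fix $0\le s<d$, $\epsilon>0$, and a procedure with power 1 from $s+1$ signals. There is a fixed model with $|S|=s$, whose priors are finitely supported in $B_\delta$, such that*

$$\limsup_n\mathrm{FDR}_n\ \ge\ \mathbb E\frac{A}{A+s}-\epsilon,$$

*where $A$ is as follows.*

*(a) For a general procedure,*

$$\mathbb P(A\ge v)=\prod_{i=0}^{v-1}\frac{d_0-i}{d_0(K+1)-i},\qquad 0\le v\le d_0.$$

*The expectation tends to $\rho(K,s)$ as $d\to\infty$. If $s=0$, it equals $1/(K+1)$ for every $d$.*

*(b) For a coordinatewise procedure, $A\sim\mathrm{Binomial}(d_0,\frac1{K+1})$, and*

$$\mathbb E\frac{A}{A+s}\ge\frac{d_0}{d_0+(K+1)(s+1)}.$$

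*Each bound also holds for any procedure whose output always contains that of the given procedure.*

Prop. 3 follows by drawing mechanisms uniformly from $g_1,\dots,g_R$ and counting the leading covariates (appendix A.3).

For $d=1$ and $s=0$, props. 1 and 3 match. Thus **no power-1 test of a single covariate improves on CONTRA's worst-case error at its strictest threshold**.

Many covariates change this conclusion. If $KM+1\ge d/\tau$, Benjamini–Hochberg at level $\tau$ selects every covariate with the smallest attainable p-value. So part (b) applies to CONTRA with any learner satisfying prop. 1(b). **For fixed $K$ and $s$, its worst-case limiting FDR tends to 1 as $d$ grows.**

### 3.3 A pooled contrarian model attains the limit

We now mix the data before fitting, and compare evidence across covariates.

**Building the pooled procedure.**

1. In every row, put $x_j^{(0)}=x_j$ and draw $x_j^{(k)}\sim q_{j,k}(\cdot\mid z)$ for $k=1,\dots,K$.
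2. Independently for every row and covariate, draw $\kappa_j$ uniformly from $\{0,\dots,K\}$ and put $u_j=x_j^{(\kappa_j)}$.
3. On the training half, fit one regression $\hat f(u,z)\in[-1,1]$ of $y$ on $(u,z)$.
4. Let $\ell_{j,k}$ be the mean squared test error of $\hat f$ when $u_j$ is replaced by $x_j^{(k)}$.
5. Let the *winner* $k_j$ minimize $\ell_{j,k}$ over $k$, with ties broken uniformly at random. Let the *margin* $\Delta_j$ be the gap between the two smallest of these losses.

Define

$$D(t)=\{j:\Delta_j\ge t,\ k_j=0\},\qquad N(t)=|\{j:\Delta_j\ge t,\ k_j\ne0\}|.$$

Each of the following rules returns $D(t)$ at the smallest positive margin $t$ meeting its condition, and returns $\emptyset$ if there is none.

- **Rule I:** $N(t)=0$.
- **Rule II:** $1+N(t)\le K\tau\max(|D(t)|,1)$.

**Proposition 4.**

*(a) In every model, for any learner and sample size, the number of false selections of rule I is stochastically at most $V$, and rule II has $\mathrm{FDR}_n\le\tau$.*

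*(b) Suppose the learner is $L^2$-consistent for $\mathbb E[y\mid u,z]$. For any fixed mechanisms, however inaccurate the samplers, rule I selects all of $S$ with probability tending to 1. So does rule II if $K\tau|S|\ge1$.*

Universally $L^2$-consistent learners exist (Stone, 1977). Part (a) follows from symmetry. For part (b), we show that pooling acts invertibly on signed measures, so it cannot erase the dependence on any covariate. Appendix A.4 gives the proof.

Combining the bounds gives our main result, proved in appendix A.5.

**Proposition 5.** *Consider the models of section 2.*

*(a) For every $K\ge1$ and $s\ge0$,*

$$\min_{\text{power-1 procedures}}\ \ \sup_{d>s}\ \ \sup_{\text{models with }|S|=s}\ \ \limsup_n\mathrm{FDR}_n=\rho(K,s).$$

*(b) Let $s\ge1$ and $\tau\in(0,1)$. Suppose we ask, in every dimension, for power 1 from $s$ signals and limiting FDR at most $\tau$ in all models. This is possible if $Ks\ge1/\tau$ and impossible if $Ks<1/\tau-2$.*

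*(c) In dimension $d\ge s$, a coordinatewise procedure can meet these requirements only if*

$$(K+1)s\ge(d-s+1)(1/\tau-1).$$

*For $s=1$, one exists whenever $K+1\ge d/\tau$.*

## 4 EXAMPLES

**Does the HRT satisfy prop. 1?** It does not. Take $d=1$, no adjustment variables, and a fair sign $y$ independent of $x$. Let the mechanisms be $\mathcal N(\theta,1)$ with $\theta\sim\mathcal N(0,\sigma^2)$. Fit least squares with an intercept, and use squared loss.

The fitted slope and the real test loss do not depend on the true $\theta$. The slope is almost surely nonzero unless all training responses agree. When it is nonzero, every redrawn test loss diverges in probability as $\sigma\to\infty$. For any $K$ and $M$, the HRT therefore returns its smallest p-value with probability tending to $1-2^{1-n_{\rm train}}$.

**How large is the gap?** Table 1 evaluates our bounds for one sampler. The last two rows use the dimensions of the synthetic and Celiac studies of Sudarshan et al. (2021). The entries are worst-case values in our model and make no claim about those datasets.

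| $d$ | $s$ | CONTRA with Benjamini–Hochberg | Pooled, rule I |
|---|---|---|---|
| 1 | 0 | $\ge0.50$ | $\le0.50$ |
| 20 | 4 | $\ge0.61$ | $\le0.20$ |
| 1759 | 40 | $\ge0.95$ | $\le0.025$ |

Table 1: Worst-case limiting FDR for $K=1$, with consistent learners and $M+1\ge d/\tau$.

At $d=1759$ and $\tau=0.05$, a coordinatewise procedure with power 1 from 40 signals needs at least 816 samplers per covariate to control the FDR. Rule II needs one.

## 5 DISCUSSION

Under exchangeable misspecification, CONTRA's equal mixture gives the best worst-case protection that one sampler allows for one covariate. Treating covariates separately then wastes that protection. The samplers of other covariates show how large a spurious effect can be, and using them reduces the worst-case FDR from nearly 1 to $\rho(K,s)$.

The lower bounds carry over to any larger class of models. The guarantees need exchangeability, which a sampler fit within a wrong parametric family will generally lack. Prop. 4 also needs covariates that are independent given $z$. Our power statements are asymptotic, and pooling may lose substantial power in finite samples. The hard mechanisms are continuous but have no prescribed smoothness. We leave open the best FDR for generally dependent covariates and under known smoothness.

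## A PROOFS

### A.1 Proof of prop. 1

*Proof.* (a) Condition on $(x_{-j},z,y)$ in all rows. Since $j\notin S$, these are independent of the mechanisms for covariate $j$. For the analysis, add $M-1$ unobserved test columns drawn from $q_{j,0}$.

Each source $k\in\{0,\dots,K\}$ now has one training column, one fitted model and $M$ test columns. These blocks are exchangeable, and the mixture is symmetric in the fitted models. So the $(K+1)\times M$ array of test losses is invariant in law under permuting its rows, and under permuting the entries within any row.

Call an entry *low* if at most $r$ entries in other rows are less than or equal to it. The event in (a) says that the real loss is low, and all entries have the same probability of being low.

If any entry is low, take a largest one. Every low entry lies either in its row or among the at most $r$ entries in other rows that do not exceed it. Hence at most $M+r$ of the $M(K+1)$ entries are low, which proves (a).

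(b) Fix a law (3) with $c_j>0$ and samplers in $B_\delta$. Let $\pi_1=q(y\mid x,z)$ and $\pi_0=q(y\mid x_{-j},z)$, with conditional entropies $H_1<H_0$. The real model estimates $\pi_1$, and each null model estimates $\pi_0$.

For a fitted model $\hat\pi$ with target $\pi$, the positive part of $\log(\hat\pi/\pi)$ has expectation at most the total variation distance. Pinsker's inequality then gives

$$\mathbb E|\log(\hat\pi/\pi)|\le \mathrm{KL}+\sqrt{2\,\mathrm{KL}}\to0$$

in probability, where the expectation is over a fresh row from the training distribution. The real and redrawn row distributions all have densities bounded above and below, so the convergence holds under each of them.

The absolute log ratio of two equal mixtures is at most the sum of the absolute log ratios of their components. By Markov's inequality and the law of large numbers, each mean test loss therefore converges in probability to the corresponding expected loss of $(\pi_1+K\pi_0)/(K+1)$.

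On real data, concavity of the logarithm bounds this limit by $(H_1+KH_0)/(K+1)<H_0$. On redrawn data, $y$ has conditional law $\pi_0$, so the limit is at least $H_0$. With probability tending to 1, the real loss is strictly below all $KM$ others. □

### A.2 Proof of prop. 2

We use two standard facts. A real Borel function on a Polish space has a continuous restriction to some dense $G_\delta$ set (Kechris, 1995, Theorem 8.38). Every $G_\delta$ subset of a Polish space is a Baire space.

*Proof.* Let $E=C[0,1]^{R+1}$, normed by the largest sup norm of its components. Write its points as $w=(\eta,g_1,\dots,g_R)$, and let $U=B_\delta^{R+1}$. Let $c^0_i=0$ for $i\le d_0$ and $c_i^0=\delta/2$ otherwise.

A point $w\in U$ and an assignment $\iota$ determine all the mechanisms $q_{i,k}$. Let $\beta_n^{\iota,j,c}(w)$ be the probability of selecting $j$, given the resulting samplers and $n$ rows from $P(\eta,(q_{i,0})_i,c)$. Set it to 0 outside $U$. It is Borel in $w$ by Fubini's theorem.

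The choice $c=c^0$ gives (5). So we need one $w$, and one sequence of sample sizes, along which $\beta_n^{\iota,j,c^0}(w)\to1$ for all leading pairs $(\iota,j)$. Let $J$ be the finite number of these pairs.

**Step 1: oscillations.** Let $\psi(t)=\cos(\pi t/2)\mathbb 1\{|t|\le1\}$. For a positive integer $L$ and independent fair signs $\sigma_i$, define the continuous random function

$$\xi(z)=\sum_{i=0}^L\sigma_i\psi(Lz-i).$$

At each $z$, at most two terms are nonzero, and their squares sum to 1. Hence

$$\mathbb E\xi(z)=0,\qquad \mathbb E\xi(z)^2=1,\qquad \|\xi\|_\infty<2.$$

Values at points pairwise at least $2/L$ apart involve disjoint sets of signs, so they are independent.

Let $e_t(\xi)\in E$ have $\xi$ in the $\eta$ and $g_t$ components and 0 elsewhere. Let $\Gamma$ be the additive group generated by all $a\,e_t(\xi)$, where $a$ is rational, $t\in[R]$, and $\xi$ is any realization for any $L$. This group is countable.

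**Step 2: continuity.** Consider the countably many functions $\beta_n^{\iota,j,c}$ with $c\in[0,\delta)^d$ and $c-c^0$ rational. They all have continuous restrictions to one dense $G_\delta$ set $G_0\subseteq E$. Put

$$G=\bigcap_{\gamma\in\Gamma}(G_0+\gamma).$$

Then $G\subseteq G_0$ is a dense $G_\delta$ set, and $G+\Gamma=G$.

**Step 3: choosing the scales.** Fix $\epsilon>0$ and a nonempty open set $O_0\subseteq U$. For $t=1,\dots,R$, we choose a rational $a_t\in(0,\sqrt\delta)$, a nonempty open set $O_t$ and an integer $N_t$. Given $a_1,\dots,a_t$, define

$$c(\iota,t)_i=\begin{cases}a_{\iota(i,0)}^2&\text{if } i\le d_0\text{ and }\iota(i,0)\le t,\\ c_i^0&\text{otherwise.}\end{cases}$$

We require two properties.

(i) Every point within distance $2a_t$ of $O_t$ lies in $O_{t-1}$.

(ii) Whenever $\iota(j,0)=t$, $n\ge N_t$ and $w\in O_t\cap G$, we have $\beta_n^{\iota,j,c(\iota,t)}(w)\ge1-\epsilon$.

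Given $O_{t-1}$, choose an open ball $O'$ and a rational $a_t$ small enough that (i) holds for $O'$. Let $F_N$ be the set of $w\in O'\cap G$ that satisfy the inequality in (ii) for all $n\ge N$ and all pairs with $\iota(j,0)=t$. By step 2, $F_N$ is closed in $O'\cap G$.

For each of these finitely many pairs, $c(\iota,t)$ has at least $s+1$ positive entries, including entry $j$. The power assumption therefore gives $\bigcup_N F_N=O'\cap G$. By Baire's theorem, some $F_{N_t}$ contains $O_t\cap G$ for a nonempty open set $O_t\subseteq O'$. Both properties now hold.

**Step 4: hiding the effects.** Fix any $n\ge\max_tN_t$, and take $L\ge2n^2/\epsilon$. Let $\xi_1,\dots,\xi_R$ be independent copies of $\xi$. Choose $w^{(R)}\in O_R\cap G$ and define

$$w^{(t-1)}=w^{(t)}+a_te_t(\xi_t),\qquad t=R,\dots,1.$$

By (i) and the invariance of $G$, we have $w^{(t)}\in O_t\cap G$ for every $t$ and every realization. We claim that every leading pair satisfies

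$$\mathbb E\,\beta_n^{\iota,j,c^0}(w^{(0)})\ge1-2\epsilon. \tag{6}$$

Put $t=\iota(j,0)$ and condition on $\xi_{t+1},\dots,\xi_R$. This fixes $w^{(t)}$. Because $j$ leads, each sampler that can affect the decision on $j$ is either fixed at zero by (5) or has index above $t$. These samplers are therefore the same at $w^{(0)}$ and $w^{(t)}$.

It remains to compare the laws of the data. Let $\eta$ and $q_i$ denote the response function and true mechanisms at $w^{(t)}$. Passing to $w^{(0)}$ adds $\sum_{b\le t}a_b\xi_b$ to $\eta$. It also adds $a_b\xi_b$ to $q_i$ whenever $b=\iota(i,0)\le t$.

Substitute these functions into (3) with $c=c^0$, and average over $\xi_1(z),\dots,\xi_t(z)$. Since $\iota$ is injective, each $\xi_b$ occurs in at most one true mechanism. The only new terms with nonzero mean are those that pair the $\xi_b$ in $\eta$ with the same $\xi_b$ in a true mechanism. They contribute

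$$2^{-d-1}\,y\sum_{i\le d_0:\ \iota(i,0)\le t}a_{\iota(i,0)}^2\,x_i\prod_{l\ne i}(1+x_lq_l).$$

So the averaged conditional density of one row is exactly that of $P(\eta,q,c(\iota,t))$.

With probability at least $1-2n^2/L\ge1-\epsilon$, the $n$ observed values of $z$ are pairwise at least $2/L$ apart. Given such values, the oscillations are independent across rows, and the averaged joint density factorizes. The averaged law of the data is thus within total variation distance $\epsilon$ of $P(\eta,q,c(\iota,t))^n$. Property (ii) at $w^{(t)}$ now gives (6).

Sum the failure probabilities in (6) over the $J$ leading pairs. Some realization $w^{(0)}\in O_0\cap G$ then satisfies $\beta_n^{\iota,j,c^0}(w^{(0)})\ge1-2J\epsilon$ for all leading pairs at once.

**Step 5: one fixed family.** For $h=1,2,\dots$, let

$$W_h=\bigcup_{n\ge h}\Big\{w\in U\cap G:\ \min_{(\iota,j)\text{ leading}}\beta_n^{\iota,j,c^0}(w)>1-\frac1h\Big\}.$$

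Each $W_h$ is open in $U\cap G$ by step 2. It is dense there by steps 3 and 4, since $O_0$ and $\epsilon$ were arbitrary and $n$ could be arbitrarily large. By Baire's theorem, $\bigcap_hW_h$ is nonempty. Any point in it has the required property. □

### A.3 Proof of prop. 3 and eq. (4)

*Proof.* Apply prop. 2 with $R\ge d_0^2(K+1)^2/\epsilon$, where we may assume $\epsilon<1$. Use the response law (5). For each null covariate, let $\Pi_j$ draw an index uniformly from $[R]$ and return the corresponding function $g$.

With probability at least $1-\epsilon$, the $d_0(K+1)$ indices are distinct and form an assignment. Conditional on this, their relative order is uniform. Let $A$ be the number of leading covariates.

There are finitely many assignments. So along the sample sizes of prop. 2, all leading covariates are selected with probability tending to 1. Any set containing them has at least $A$ false selections and at most $s$ true ones. Its false discovery proportion is at least $A/(A+s)$. This proves the main inequality, including for larger outputs.

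In case (a), $A\ge v$ exactly when the $v$ smallest indices all belong to true mechanisms. This has the stated probability, which tends to $(K+1)^{-v}$ as $d\to\infty$. Hence $A\to V$ in distribution and $\mathbb E[A/(A+s)]\to\rho(K,s)$. For $s=0$, the expectation is $\mathbb P(A\ge1)=1/(K+1)$.

In case (b), $j$ leads when its true mechanism has the smallest index in its own block of $K+1$. Relative orders within disjoint blocks are independent, so $A$ is binomial.

For any nonnegative integer variable $T$ with $0<\mathbb ET^2<\infty$, the Cauchy–Schwarz inequality and the bound $T/(T+s)\le T/(1+s)$ give

$$\frac{(\mathbb ET)^2}{\mathbb ET^2+s\,\mathbb ET}\le\mathbb E\frac T{T+s}\le\frac{\mathbb ET}{s+1}.$$

For the binomial, $\mathbb EA=d_0/(K+1)$ and $\mathbb EA^2\le(\mathbb EA)^2+\mathbb EA$, which yields the bound in (b). For the geometric, $\mathbb EV=1/K$ and $\mathbb EV^2=(K+2)/K^2$, which yields (4). □

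### A.4 Proof of prop. 4

We use the following form of Selective SeqStep+ (Barber and Candès, 2015, Theorem 3; Gimenez and Zou, 2019, section 3.1). Suppose that, conditional on all margins and all non-null winners, the null winners are iid uniform on $\{0,\dots,K\}$. Then rule II has FDR at most $\tau$.

*Proof.* (a) Integrate out the mechanisms and condition on $z$ in all rows. For a null $j$, the $K+1$ columns $x_j^{(0)},\dots,x_j^{(K)}$ are exchangeable. Together they are independent of the responses and of the columns of all other covariates.

Permute these columns, and relabel $\kappa_j$ in every row so that $u_j$ is unchanged. This preserves the joint law. It leaves $\hat f$ and the losses of other covariates unchanged, and it permutes $\ell_{j,0},\dots,\ell_{j,K}$. We may use a separate permutation for each null covariate. The null winners therefore have the conditional law stated above, which proves the claim for rule II.

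Now order the null covariates by decreasing margin, breaking ties by index. Those selected by rule I form an initial segment in which every winner is 0. The probability that at least $v$ are selected is thus at most $(K+1)^{-v}$.

(b) Fix the mechanisms and a covariate $j$. Write $\zeta=(u_{-j},z)$, and define

$$\mu_0(\zeta)=\mathbb E[y\mid\zeta],\qquad \mu_1(x_j,\zeta)=\mathbb E[y\mid x_j,\zeta],\qquad \lambda(\cdot,z)=\frac{dq_{j,0}(\cdot\mid z)}{d\sum_{k=0}^K q_{j,k}(\cdot\mid z)}.$$

Given $\zeta$, the variable $x_j^{(k)}$ has law $q_{j,k}(\cdot\mid z)$, and for $k\ge1$ it is independent of $y$. So $\lambda(u_j,z)=\mathbb P(\kappa_j=0\mid u,z)$, and

$$f(u,z):=\mathbb E[y\mid u,z]=\mu_0+\lambda\,(\mu_1-\mu_0),$$

where the last term is 0 wherever $\lambda=0$.

The rows used for $\ell_{j,k}$ have the pooled law conditioned on $\kappa_j=k$. This has density at most $K+1$ with respect to the pooled law. Consistency and boundedness therefore imply that $\ell_{j,k}$ converges in probability to the corresponding risk $L_{j,k}$ of $f$. Expanding the squares gives

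$$L_{j,0}=\mathbb E(y-\mu_0)^2-\mathbb E_0\big[\lambda(2-\lambda)(\mu_1-\mu_0)^2\big],$$

$$L_{j,k}=\mathbb E(y-\mu_0)^2+\mathbb E_k\big[\lambda^2(\mu_1-\mu_0)^2\big],\qquad k\ge1,$$

where $\mathbb E_k$ evaluates its argument at $(x_j^{(k)},\zeta)$.

If $j$ is null, then $f=\mu_0$ almost surely under the pooled law. All the limits agree, so $\Delta_j\to0$ in probability.

If $j$ is non-null, we claim that $\mu_1\ne\mu_0$ with positive probability at the real $x_j$. Suppose otherwise. For fixed $(x_j,z)$, consider the finite signed measure

$$\nu(dx_{-j})=\big(\mathbb E[y\mid x,z]-\mathbb E[y\mid x_{-j},z]\big)\prod_{i\ne j}q_{i,0}(dx_i\mid z).$$

Its image under the random map $x_{-j}\mapsto u_{-j}$ has density $\mu_1-\mu_0$ with respect to the law of $u_{-j}$ given $z$. So the image is zero for almost every $(x_j,z)$.

On signed measures, this map acts as

$$\prod_{i\ne j}\frac{I+KQ_i}{K+1},$$

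where $Q_i$ replaces coordinate $i$ by a draw from $K^{-1}\sum_{k\ge1}q_{i,k}(\cdot\mid z)$. Since $Q_i^2=Q_i$, the $i$th factor has inverse $(K+1)I-KQ_i$. It follows that $\nu=0$ for almost every $(x_j,z)$. As $y$ is binary, this makes $j$ null, a contradiction.

Since $\lambda>0$ almost surely at the real $x_j$, we obtain $L_{j,0}<\min_{k\ge1}L_{j,k}$ for every $j\in S$. With probability tending to 1, every $j\in S$ has winner 0 and a positive margin larger than all null margins.

For nonempty $S$, on this event $t=\min_{j\in S}\Delta_j$ gives $D(t)=S$ and $N(t)=0$. This meets the condition of rule I, and that of rule II if $K\tau|S|\ge1$. The chosen threshold is then at most $t$, so the output contains $S$. □

### A.5 Proof of prop. 5

*Proof.* (a) Prop. 3(a) gives the lower bound, on letting $\epsilon\to0$ and $d\to\infty$. With a universally consistent learner, rule I has power 1 by prop. 4(b). By both parts of prop. 4, it satisfies

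$$\mathrm{FDR}_n\le\rho(K,s)+\mathbb P(S\not\subseteq\hat S)=\rho(K,s)+o(1),$$

where the last step uses dominated convergence over the mechanisms.

(b) Rule II meets the requirements when $Ks\ge1/\tau$. Conversely, prop. 3(a) with $s-1$ important covariates and eq. (4) force

$$\tau\ge\rho(K,s-1)\ge\frac1{Ks+2}.$$

(c) Prop. 3(b) with $s-1$ important covariates forces

$$\tau\ge\frac{d-s+1}{d-s+1+(K+1)s},$$

which rearranges to the stated inequality. For existence, use the coordinatewise procedure of prop. 1(b). It has power 1, and by prop. 1(a) and a union bound its FDR is at most $d/(K+1)$. □
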